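# Failure Tables Make Forgetting Superpolynomially Rare for Learners of Bounded Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that learns to avoid a failure stops collecting examples of it, and a bounded replay buffer then lets it forget. A small event table reserved for failures reduces this cycle in practice. We analyze such tables in a model where episodes present i.i.d. scenarios and the learner is retrained to avoid every stored failure.

An ordinary buffer of size $\kappa$ can fail at rate $1/(\kappa+1)$. For every optimizing learner of fixed combinatorial dimension $d$, such as a convex program in $d$ variables, we prove that a first-in-first-out (FIFO) failure table fails at rate $\kappa^{-\omega(1)}$, under every scenario distribution. The guarantee holds over windows of quasi-polynomial length from any initial table. A linear program in seven variables shows that it cannot hold over much longer windows.

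Clearing the table when it fills gives rate $\exp(-\Omega_d(\kappa^{1/d}))$. This follows from a tight $\Theta_d(\log^d T)$ worst-case bound on the failures in $T$ episodes when nothing is evicted. Finally, a FIFO table gives an exponentially small rate for all learners that avoid their stored failures if and only if the policy class has finite star number.

## 1 Introduction

Deep reinforcement learning systems rely on experience replay to retain what they have learned. Successful learning, however, removes the data that supported it. Consider a racing agent that is rewarded for speed. Once it stays on the track, its off-track episodes age out of the buffer. Nothing then opposes a faster line, and the agent goes off again.

Kompella et al. (2022) observed this cycle in Gran Turismo. They reduced it with an *event table*, a separate FIFO buffer holding the histories around a chosen event. A table for off-course excursions, with 1% of the total capacity, raised the share of penalty-free policies from 74.7% to 88.9%. They place this use of event tables outside their theory, which assumes a tabular learner and a fixed behavior policy.

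The difficulty is feedback. The table determines the policy, the policy determines which failures occur, and each failure evicts an older one. A good policy slows eviction. But one eviction can also cause a burst of failures that flushes the whole table. We ask which effect wins.

We study a model that isolates this loop. Scenarios are i.i.d., a stored failure reveals which policies would fail in its scenario, and the learner avoids all stored failures exactly. We do not model temporal-difference updates or unavoidable failures.

This paper makes four contributions within that model.

1. For optimizing learners of fixed dimension, a FIFO failure table makes the failure rate smaller than every inverse power of its capacity (Theorem 1).
2. From badly chosen initial contents, a FIFO table can nevertheless be overwritten many times in quasi-polynomial time (Theorem 2).
3. For the same learners, clearing a full table gives a stretched-exponential rate. We determine the exponent of the underlying failure bound exactly (Theorem 3).
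4. For arbitrary learners that avoid their stored failures, the star number of the policy class decides whether failure tables help (Theorem 4).

## 2 Terminology

Episode $t$ presents a *scenario* $x_t$, drawn independently from an unknown distribution $D$ on a set $X$. A scenario collects the conditions that the agent does not control. Each policy $\pi$ has a *failure set* $F(\pi)\subseteq X$. The deployed policy $\pi_t$ *fails* if $x_t\in F(\pi_t)$. A policy *passes* a set $G\subseteq X$ if $F(\pi)\cap G=\emptyset$.

We identify a stored history with its scenario, and assume that every finite set is passed by some policy. If $N_t$ counts failures in the first $t$ episodes, the *failure rate* is
$$\rho=\limsup_{t\to\infty}\mathbb E N_t/t .$$

The task objective, such as lap time, is a fixed total order $\preceq$ on policies. Smaller policies are preferred.

**Definition 1 (Learner of dimension $d$).** For each finite $G$, the learner returns the least policy $\mathbb A(G)$ that passes $G$, which we assume exists. The learner has dimension $d$ if every finite $G$ has a subset $B$ with $|B|\le d$ and $\mathbb A(B)=\mathbb A(G)$. We call such a subset a *basis* of $G$.

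This is the LP-type framework of Matoušek, Sharir and Welzl (1996). It includes minimizing a linear objective, with lexicographic tie-breaking, when the policies passing each scenario form a compact convex subset of $\mathbb R^d$ (Amenta, 1994). It also includes hard-margin support vector machines in $\mathbb R^{d-1}$.

An *ordinary buffer* retains $\kappa$ episodes without looking at their outcomes, so its contents are i.i.d. Even the one-dimensional learner $\mathbb A(G)=\max G$, with $F(\pi)=(\pi,1]$ and $D$ uniform on $[0,1]$, then has $\rho=1/(\kappa+1)$. For fully supported convex programs the rate is $d/(\kappa+1)$ (Campi and Garatti, 2008). Prioritized sampling from such a buffer changes nothing here, because the learner already passes every entry.

## 3 Related Work

Lipton et al. (2016) describe recurring catastrophes in deep reinforcement learning and store dangerous states separately. Isele and Cosgun (2018) and Rolnick et al. (2019) study replay against forgetting across tasks. Theoretical work such as Evron et al. (2022) prescribes the task sequence. In our setting, the learner's own failures determine both insertion and eviction.

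Scenario optimization bounds failure probabilities for i.i.d. constraints (Campi and Garatti, 2008). We use the related sampling lemma of Gärtner and Welzl (2001). We also use Clarkson's (1995) observation that a basis of higher cost must contain a constraint violated by the solution of a sample. Clarkson's algorithms control which constraints are retained. A buffer that could inspect the learner could simply keep its basis, whereas an event table knows only that a failure occurred.

Powers of a logarithm also arise for random pivoting, where only a basis is retained (Gärtner et al., 2003; Milatz, 2018). Theorem 3 concerns the process that retains all violated constraints.

Budget perceptrons store boundedly many mistakes and have guarantees in terms of a margin (Cavallanti et al., 2007; Dekel et al., 2008). Random counterexamples give exponential savings to specially designed learners (Angluin and Dohrn, 2017; Głuch and Urbanke, 2021). Schneider and Vodrahalli (2024) show that sliding windows can harm online learners facing an adversary. We assume no margin and take the learner as given. We know of no earlier distribution-free bound for such a learner trained on a FIFO table of its own failures.

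## 4 Learning from a Failure Table

Algorithm 1 uses a single event table whose event is failure. The contribution of ordinary experience is represented by the fixed objective.

> **Algorithm 1: Learning from a failure table**
>
> **Input:** capacity $\kappa$, learner $\mathbb A$, initial table $G$ with at most $\kappa$ entries.
>
> For episodes $t=1,2,\dots$:
> 1. Deploy $\pi_t=\mathbb A(G)$ on $x_t\sim D$.
> 2. If $x_t\in F(\pi_t)$, append $x_t$ to $G$.
> 3. If $|G|>\kappa$, remove the oldest entry.

We now state the main result. Full proofs of all theorems appear in the Appendix.

**Theorem 1.** *Fix $d\ge1$, let $\kappa$ be sufficiently large in terms of $d$, and put*
$$T=\Big\lfloor \kappa^{\frac1{25}(\ln\kappa/\ln\ln\kappa)^{1/d}}\Big\rfloor .$$
*For every learner of dimension $d$, every $D$ and every initial table, Algorithm 1 has fewer than $\kappa\log_2\kappa$ failures in $T$ episodes, with probability at least $1-1/T$. Consequently,*
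$$\rho\le\frac{\kappa\log_2\kappa+1}{T}=\kappa^{-\omega(1)} .$$

*Proof sketch.* Call $\kappa$ consecutive failures a generation. Give each failure weight $w^p$, where $w$ is the wait that preceded it and $p$ is small.

Within any stretch of a generation, we find a reference policy that rarely fails. For failures accounting for half of the elapsed time, the learner's basis contains an entry on which this reference fails. There are few such entries. Cutting the stretch at their arrivals and departures fixes one more basis entry on each piece.

After $d$ rounds of cutting, concavity of $w^p$ shows that each generation completed within $T$ episodes weighs less than half as much as its predecessor. This can happen only $O(\log\kappa)$ times. ∎

## 5 The Eviction Rule

### 5.1 FIFO with Badly Chosen Contents

The window in Theorem 1 cannot be extended beyond quasi-polynomial length.

**Theorem 2.** *Let $\kappa=2^n+1$ with $n\ge4$. There are a learner of dimension $7$, a distribution and an initial table for which Algorithm 1 has at least $\kappa^2$ failures within $\kappa^{21\log_2\kappa}$ episodes, with probability at least $1/2$. The learner solves a linear program in seven variables with a lexicographic objective.*

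The construction exploits the predictable order of eviction. The departure of one entry triggers the next failure, which evicts the next entry.

### 5.2 Clearing a Full Table

The *clearing rule* empties the table whenever an insertion brings it to $\kappa$ or more entries. Between clearings the table only grows.

**Theorem 3.**

*(a) Suppose nothing is evicted. For every learner of dimension $d$, every $D$, every finite initial table and every $T\ge2$,*
$$\mathbb E N_T\le 2\big(40d^2\lceil\log_2T\rceil\big)^d .$$

*(b) For each $d$ and all sufficiently large $T$, there are a distribution and a lexicographic linear program in $d$ variables such that, from an empty table and without eviction,*
$$\mathbb P\Big(N_T\ge\big(\tfrac{\log_2T}{13d}\big)^d\Big)\ge\tfrac12 .$$

*(c) Under the clearing rule, every learner of dimension $d$ has*
$$\rho\le4\kappa\,2^{-(\kappa/4)^{1/d}/(40d^2)} .$$

Over the horizon of Theorem 2, the bound in (a) is $O_d(\log^{2d}\kappa)$. A clearing table therefore has at most $2\kappa$ failures there with probability $1-o(1)$, from any initial contents. A FIFO table can have $\kappa^2$.

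## 6 Arbitrary Learners

We now drop Definition 1. A *passing learner* may deploy any policy that passes its current table. It may be randomized, use other data and change its objective.

**Definition 2 (Star number).** The star number $s$ is the supremum of the integers $m$ for which there are scenarios $x_1,\dots,x_m$ and policies $\pi_1,\dots,\pi_m$ with $x_i\in F(\pi_j)$ exactly when $i=j$.

This is the parameter of Hanneke and Yang (2015), centered at the empty failure set. If a policy sets $m$ safety margins and fails when a scenario exceeds one of them, then $s\le m$. General linear constraints in the plane already have $s=\infty$, so the next result does not imply Theorem 1.

**Theorem 4.** *If $1\le s<\infty$, then for every $D$, every passing learner with a FIFO failure table has*
$$\rho\le32\kappa\,2^{-\kappa/(4s^2)} .$$
*If $s>\kappa$, some distribution and passing learner have $\rho=1/(\kappa+1)$, whatever the eviction rule.*

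## 7 Recommendations on How to Maintain a Failure Table

Within our model, the results suggest three guidelines.

- Let failures age only when new failures arrive. This is what separates a failure table from an ordinary buffer.
- With star number $s$, a FIFO capacity of $O(s^2\log(s/\varepsilon))$ suffices for rate $\varepsilon\le1/2$, for any passing learner.
- For learners of fixed dimension $d$, clearing needs only $O_d(\log^d(1/\varepsilon))$ entries. FIFO can recover much less reliably from unfavorable contents.

## 8 Conclusions and Future Work

For learners of fixed dimension that avoid their stored failures exactly, a failure table makes forgetting superpolynomially rare under every i.i.d. scenario distribution. The eviction rule determines how strong the guarantee is from arbitrary initial contents.

Several gaps remain. Theorem 1 is asymptotic and gives no useful numbers at the dimension of a deep network. Theorems 1 and 2 leave the best window between $\exp((\log\kappa)^{1+1/d-o(1)})$ and $\exp(O(\log^2\kappa))$ for $d\ge7$. Theorem 2 concerns a finite window and is not a lower bound on $\rho$. Approximate training, unavoidable failures and interacting tables are left for future work.

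## A Appendix

### A.1 Theoretical Analysis of FIFO Tables

We record the properties of bases (Lemma 1) and isolate the randomness (Lemma 2). We then construct reference policies (Lemma 3), iterate the construction (Lemma 4), and prove Theorem 1.

**Assumptions.** We use the model of Section 2 and assume that all sets and maps below are measurable.

**Lemma 1.** *A learner of dimension $d$ has the following properties.*

1. *If $\pi\prec\mathbb A(G)$, then $\pi$ fails on an entry of every basis of $G$.*
2. *If $x\in F(\mathbb A(G))$, then $\mathbb A(G)\prec\mathbb A(G\cup\{x\})$, and every basis of $G\cup\{x\}$ contains $x$.*
3. *For fixed $G$ and an i.i.d. sample $R$ of size $r$, we have $\mathbb E\,D(F(\mathbb A(G\cup R)))\le d/(r+1)$.*

*Proof.* If $\pi$ passes a basis $B$, then $\mathbb A(G)=\mathbb A(B)\preceq\pi$. This gives (1).

For (2), the policy $\mathbb A(G\cup\{x\})$ passes $G$ and differs from $\mathbb A(G)$, so it is larger. Now apply (1) to $\pi=\mathbb A(G)$.

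For (3), draw $r+1$ points. By (2), at most $d$ of them are failed by the policy trained on $G$ and the other $r$. Symmetry gives the bound. ∎

Fix $T\ge\kappa$ and the initial table. Let $z_1,\dots,z_T$ be an independent *ghost sample* from $D$. A *candidate* is a policy $\mathbb A(B)$, where $B$ consists of at most $d$ entries from the initial table, the stream $x_1,\dots,x_T$ and the ghost sample. Put
$$L=d+(d+3)\ln(5T).$$

**Lemma 2.** *With probability at least $1-1/T$, the stream has both of the following properties.*

*(i) Let $\pi$ be a candidate using no ghosts, and let $K\subseteq[1,T]$ be an interval in which no failure lies in $F(\pi)$. Then*
$$\sum_{t\in K}D(F(\pi_t)\cap F(\pi))\le L .$$

*(ii) With probability at least $3/4$ over the ghost sample, every candidate $\pi$ and interval $K\subseteq[1,T]$ satisfy*
$$\#\{t\in K:x_t\in F(\pi)\}\le2|K|\,D(F(\pi))+L .$$

*Proof.* There are at most $(4T)^{d+2}$ choices of $K$ and of the positions forming $B$. Fix one choice and condition on the values in those positions. This fixes $\pi$ and leaves the other stream entries i.i.d. The conditioned positions contribute at most $d$ to either left side.

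For (i), write $E_t=F(\pi_t)\cap F(\pi)$. At each unconditioned position, $\mathbf 1\{x_t\notin E_t\}e^{D(E_t)}$ has mean at most one given the past. Markov's inequality, applied to the product, bounds the probability of a violation by $e^{d-L}$.

For (ii), the remaining count $Y$ is binomial, so $\mathbb E e^Y\le e^{2\mathbb EY}$. A violation again has probability at most $e^{d-L}$, now over both samples.

Take union bounds. For (ii), also apply Markov's inequality to the probability of a violation given the stream. The exceptional streams have probability at most $5(4T)^{d+2}e^{d-L}\le1/T$. ∎

Fix a stream with these properties. Let $y_1,y_2,\dots$ be its failures, at episodes $t_1<t_2<\cdots$. Put $t_0=0$ and $w_j=t_j-t_{j-1}$. Write $\sigma_j$ for the policy deployed during these $w_j$ episodes. For $j>\kappa$,
$$\sigma_j=\mathbb A(\{y_{j-\kappa},\dots,y_{j-1}\}).$$
Let $B_j\subseteq[j-\kappa,j]$ index a basis of $\{y_{j-\kappa},\dots,y_j\}$. By Lemma 1(2), $j\in B_j$.

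*Generation* $g$ is the index interval $((g-1)\kappa,g\kappa]$. Below, $I=[a,b]$ is a subinterval of a generation $g\ge2$ completed by episode $T$. Its *core* is
$$C(I)=[b-\kappa,\,a-1].$$
These entries stay in the table throughout $I$, and the core grows when $I$ shrinks. For $j\in I$, we have $B_j\subseteq C(I)\cup I\cup(I-\kappa)$.

Fix $p\in(0,1)$. For $J\subseteq I$, define
$$w(J)=\sum_{j\in J}w_j,\qquad S(J)=\sum_{j\in J}w_j^p,\qquad \mu(I)=S(I)+S(I-\kappa).$$
Note that $w(J)^p\le S(J)\le\mu(I)$.

**Lemma 3.** *Let $J\subseteq I$ be nonempty and $h=w(J)$. There are sets $J_0\subseteq J$ and $W\subseteq(I\cup(I-\kappa))\setminus C(I)$ such that*
$$w(J_0)<h/2,\qquad |W|\le771Ld^3\,\mu(I)/h^p,$$
*and $B_j\cap W\ne\emptyset$ for every $j\in J\setminus J_0$.*

*Proof.* Sort $J$ so that the policies $\sigma_j$ are nondecreasing. Let $J'$ be the shortest initial segment with $w(J')\ge h/2$. Let $j^*$ be its last element, and put $J_0=J'\setminus\{j^*\}$.

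*Step 1: few scenarios are exposed for long.* Define
$$\phi(x)=\sum_{j\in J'}w_j\mathbf 1\{x\in F(\sigma_j)\}.$$
For $j\in I$, the candidate $\sigma_j$ passes $y_a,\dots,y_{j-1}$. Apply Lemma 2(i) to the episodes strictly between $t_{a-1}$ and $t_j$, and then add episode $t_j$. This gives
$$\sum_{i=a}^{j}w_i\,D(F(\sigma_i)\cap F(\sigma_j))\le L+1\le 2L .$$
Expanding the square yields $\int\phi^2\,dD\le4L\,w(J')$. Hence $Z=\{\phi\ge w(J')/d\}$ satisfies $D(Z)\le8Ld^2/h$.

*Step 2: a reference policy.* Let $R$ consist of the first $r=\lfloor h/(32Ld^2)\rfloor$ ghosts, and set
$$\pi^\circ=\mathbb A(\{y_i:i\in C(I)\}\cup R).$$
Each of the following has probability at least $3/4$ over the ghosts:

- $R\cap Z=\emptyset$;
- $D(F(\pi^\circ))\le4d/(r+1)\le128Ld^3/h$, by Lemma 1(3);
- the inequalities in Lemma 2(ii) hold.

Fix ghosts satisfying all three.

A basis for $\pi^\circ$ contains at most $d$ ghosts, each with $\phi<w(J')/d$. So some $\sigma_j$ with $j\in J'$ passes all these ghosts. It also passes the core. Lemma 1(1) gives $\pi^\circ\preceq\sigma_j\preceq\sigma_{j^*}$.

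For every $j\in J\setminus J_0$, it follows that
$$\pi^\circ\preceq\sigma_j\prec\mathbb A(\{y_i:i\in B_j\}).$$
Thus $\pi^\circ$ fails on an entry of $B_j$. Since $\pi^\circ$ passes the core, the set
$$W=\{i\in I\cup(I-\kappa):y_i\in F(\pi^\circ)\}$$
avoids $C(I)$ and meets every such $B_j$.

*Step 3: counting $W$.* By Lemma 2(ii), any $h$ consecutive episodes contain at most $257Ld^3$ scenarios in $F(\pi^\circ)$.

Cover the failure times of $I$ by intervals of $h$ episodes, starting each at the first uncovered failure. Between consecutive starts, the waits sum to at least $h$, so their $p$th powers sum to at least $h^p$. The cover therefore uses at most $1+S(I)/h^p$ intervals.

Cover $I-\kappa$ in the same way. The total is at most $2+\mu(I)/h^p\le3\mu(I)/h^p$ intervals, which proves the bound. ∎

Put $\Lambda=1543Ld^3(1+\log_2T)$.

**Lemma 4.** *Let $J\subseteq I$, and suppose $|B_j\setminus C(I)|\le k$ for every $j\in J$. Then*
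$$S(J)\le\Lambda^k\,\mu(I)^{1-p^k}\,w(J)^{p^{k+1}}. \tag{1}$$

*Proof.* We use induction on $k$. For $k=0$ the set $J$ is empty, because $j\in B_j\setminus C(I)$. Also, (1) holds for every singleton $J$ without the hypothesis, because $w_j^p\le\mu(I)$.

Let $k\ge1$, let $J$ be nonempty, and apply Lemma 3. Mark each $j\in I$ for which $j\in W$ or $j-\kappa\in W$. Partition $I$ into the marked singletons and the maximal unmarked intervals. The number of pieces is
$$m\le2|W|+1\le1543Ld^3\mu(I)/h^p .$$

Consider an unmarked piece $I'=[a',b']$ and $j\in I'\cap(J\setminus J_0)$. Choose $i\in B_j\cap W$.

- If $i\in I$, then $i$ is marked and $i\le j$. So $b'-\kappa<a\le i<a'$.
- If $i\in I-\kappa$, then $i+\kappa$ is marked and $i+\kappa\ge j$. So $b'-\kappa<i<a\le a'$.

In both cases $i\in C(I')\setminus C(I)$, and therefore $|B_j\setminus C(I')|\le k-1$.

Inequality (1) with $k-1$ thus applies to the part of $J\setminus J_0$ in each piece $I_\ell$. Let $h_\ell$ be the total wait of that part, and put $\alpha=p^{k-1}$. Hölder's inequality and $\sum_\ell h_\ell^p\le m^{1-p}h^p$ give
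$$
\begin{aligned}
S(J\setminus J_0)&\le\Lambda^{k-1}\sum_\ell\mu(I_\ell)^{1-\alpha}(h_\ell^p)^\alpha\\
&\le\Lambda^{k-1}\mu(I)^{1-\alpha}(m^{1-p}h^p)^\alpha\\
&\le1543Ld^3\Lambda^{k-1}\mu(I)^{1-p^k}h^{p^{k+1}}.
\end{aligned}
$$
Repeat with $J_0$ in place of $J$. The total wait is an integer and at least halves each time, so there are at most $1+\log_2T$ rounds. Summing over them proves (1). ∎

**Proof of Theorem 1.** For large $\kappa$ we have $T\ge\kappa$. Choose $p=\ln\kappa/(2\ln T)$, so that $T^p=\sqrt\kappa$. Write $S_g$ for the value of $S$ on generation $g$. Every completed generation has
$$\kappa\le S_g\le\kappa^{3/2}.$$

Suppose there are at least $\kappa\log_2\kappa$ failures. Then $\lfloor\log_2\kappa\rfloor$ generations are complete, and $S_g$ cannot halve at every step. So some completed generation $g\ge2$ has $S_{g-1}\le2S_g$.

Apply Lemma 4 with $I=J$ equal to that generation and $k=d$. With $\alpha=p^d$,
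$$S_g\le\Lambda^d(3S_g)^{1-\alpha}T^{p\alpha}.$$
Hence $\kappa\le S_g\le(3\Lambda^d)^{1/\alpha}\sqrt\kappa$, that is,
$$\tfrac12\ln\kappa\le p^{-d}\ln(3\Lambda^d).$$

The choice of $T$ gives $p^{-d}\le(2/25)^d\ln\kappa/\ln\ln\kappa$. Also $\Lambda=O_d(\ln^4\kappa)$, so $\ln(3\Lambda^d)\le5d\ln\ln\kappa$ for large $\kappa$. The right side is then at most
$$5d(2/25)^d\ln\kappa\le\tfrac25\ln\kappa,$$
a contradiction. This proves the first claim.

It follows that $\mathbb EN_T\le\kappa\log_2\kappa+1$ from every initial table. Applying this to consecutive windows bounds $\rho$. ∎

### A.2 The FIFO Construction

A *tree learner* uses a finite scenario set and a $Q_0$-ary tree of height $d$. Each internal node $u$ has a score $f_u:X\to\{0,\dots,Q_0-1\}$. Unspecified scores are zero.

Policies are root-to-leaf paths, ordered lexicographically. A path fails on $x$ if, at some node $u$, it takes a child numbered below $f_u(x)$. Thus $\mathbb A(G)$ takes child $\max(\{0\}\cup f_u(G))$ at each node. One maximizer per node gives a basis, so the dimension is $d$.

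**Lemma 5.** *Every tree learner can be realized by a lexicographic linear program in $d$ variables.*

*Proof.* Give the root code $0$. Give child $v$ of a node with code $a$ the code $Q_0a^2+v$. Codes at the same depth are distinct nonnegative integers.

Put $c_0=0$ and minimize $(c_1,\dots,c_d)$ lexicographically. For each node $u$ of depth $k-1$ and code $a$, always impose
$$c_k\ge Q_0(2ac_{k-1}-a^2).$$
Scenario $x$ imposes the same inequalities with $f_u(x)$ added on the right.

If $c_{k-1}$ is a code $a_0$, the right side for $x$ equals $Q_0a_0^2-Q_0(a-a_0)^2+f_u(x)$. This is below $Q_0a_0^2$ unless $a=a_0$. By induction, the optimum consists of the codes along $\mathbb A(G)$, and it violates exactly the scenarios that this path fails. ∎

**Proof of Theorem 2.** The scenarios are the pairs $(g,i)$ with $1\le g\le n$ and $1\le i\le\kappa$. We arrange for them to fail in cyclic lexicographic order. When $(g,i)$ is *due*, the table is
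$$(g-1,i),\dots,(g-1,\kappa),(g,1),\dots,(g,i-1),$$
where $g-1$ means $n$ if $g=1$. Initially $(1,1)$ is due.

The root gives $(g',\kappa)$ the score $g'$, for every $g'$. Exactly one such scenario is stored, so the root identifies $g$. Later nodes locate $i$ using two kinds of test.

- An *arrival test at $m$* gives $(g,m)$ score one. It decides whether $i\le m$. If so, it puts $(g,m)$ in the failure set.
- A *departure test at $m_1<\dots<m_r$*, used when $i\le m_r$, gives $(g-1,m_\ell)$ score $r+1-\ell$. It finds the first $m_\ell\ge i$. It puts the scenarios $(g-1,m_\ell)$ with $m_\ell<i$ in the failure set.

Let $b=2^{n-g}$. After the root, perform the following tests, skipping to the last as soon as $i$ is determined.

1. An arrival test at $2^n=\kappa-1$.
2. A departure test at the multiples of $2b$, locating a block of length $2b$.
3. An arrival test at its midpoint, locating a half-block $(e-b,e]$.
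4. An arrival test at $e-1$.
5. A departure test at $e-b+1,\dots,e-1$.
6. An arrival test at $i$.

The tree has height seven, and the due scenario is always in the failure set. Assign ranks by the first applicable line:
$$
\operatorname{rk}(g,i)=
\begin{cases}
4n+g,&i=\kappa,\\
4n-2g+1,&i=2^n,\\
4n-2g,&b\mid i,\\
2n-2g+1,&b\mid i+1,\\
2n-2g,&\text{otherwise.}
\end{cases}
$$
We check that every other scenario in the failure set has larger rank than the due one.

- The root contributes only scenarios $(g',\kappa)$ with $g'\ge g$.
- Test 1 contributes $(g,2^n)$, whose rank is the unique largest among positions at most $2^n$.
- Test 2 contributes nothing when $g=1$. Otherwise its scenarios have rank at least $4n-2g+2$, while the due rank is at most $4n-2g+1$.
- If test 3 contributes a scenario that is not due, that scenario has rank $4n-2g$. The due position is then not a multiple of $b$.
- If test 4 contributes a scenario that is not due, the two ranks are $2n-2g+1$ and $2n-2g$.
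- At test 5 the due rank is at most $2n-2g+1$. Every scenario $(g-1,m)$ has rank at least $2n-2g+2$. This includes $g=1$, because generation $n$ has $b=1$.

All ranks lie in $[0,5n]$. Put $Q=4n\kappa^3$ and $D(x)\propto Q^{-\operatorname{rk}(x)}$. While the intended order holds, each failure departs from it with probability at most $n\kappa/Q$. So the first $\kappa^2$ failures follow it with probability at least $3/4$.

Each scenario has probability at least $Q^{-5n}/(n\kappa)$. The expected time until the first departure or the $\kappa^2$th failure is therefore at most $n\kappa^3Q^{5n}$. With probability at least $3/4$, this time is at most $Q^{5n+1}$. Finally, $n\ge4$ gives $Q\le\kappa^4$, so $Q^{5n+1}\le\kappa^{21\log_2\kappa}$. ∎

### A.3 Tables That Only Grow

We use the soft local time construction of Popov and Teixeira (2015). Let episodes arrive at the times of a unit-rate Poisson process. The *exposure* of $x$ is the total time so far during which the deployed policy would fail on $x$.

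**Lemma 6.** *Let $\mathcal P$ be a Poisson process on $X\times(0,\infty)$ with intensity $D\times\mathrm{Leb}$. The failures can be generated by letting each point $(x,\ell)$ cause a failure when the exposure of $x$ reaches its height $\ell$.*

*Proof.* Generate successful episodes from an independent Poisson stream, keeping only scenarios that the current policy passes.

Under a policy $\pi$, the lowest point of $\mathcal P$ over $F(\pi)$ has exponential height with rate $D(F(\pi))$. Its scenario is independent of that height and has law $D(\cdot\mid F(\pi))$. This is the required law for the next failure.

At the next episode, remove the region already swept. By the strong Markov property, the remaining points form a Poisson process on the remaining region. Shifting each fibre down by its exposure preserves the intensity, so the argument repeats. ∎

Write $\mathcal P_h$ for the scenarios of height at most $h$. While all new failures are retained, each scenario in $\mathcal P_h$ has exposure at most $h$, because it is never exposed after it fails. We also use $\mathbb E[1/(Y+1)]\le1/h$ for $Y\sim\mathrm{Poisson}(h)$.

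**Lemma 7.** *Start a learner of dimension $d$ from $G_0$, without eviction. For every $h>0$ there is a nonrandom policy $\pi^\circ_h$ that passes $G_0$ and satisfies*
$$D(F(\pi^\circ_h))\le4d/h,\qquad \mathbb E\,\#\{t:\pi_t\prec\pi^\circ_h\}\le4dh .$$

*Proof.* Let $Y=\mathbb A(G_0\cup\mathcal P_h)$ and $q(\pi)=\mathbb P(Y\succeq\pi)$. Comparing two independent copies gives $\mathbb Eq(Y)\ge1/2$, so $\mathbb P(q(Y)\ge1/4)\ge1/3$. By Lemma 1(3), $D(F(Y))\le4d/h$ with probability at least $3/4$. Choose a value $\pi^\circ_h$ of $Y$ with both properties.

Cut $\mathcal P$ into independent slabs of height $h$. Let $m$ index the first slab $R$ with $\mathbb A(G_0\cup R)\succeq\pi^\circ_h$. Then $\mathbb Em\le4$.

Fix a basis of $G_0\cup R$. Whenever the deployed policy is below $\pi^\circ_h$, it exposes an element of that basis lying in $R$. This lasts at most $dmh$ time in total. Episodes arrive at rate one, so their expected number during this time is at most $4dh$. ∎

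**Proof of Theorem 3(a).** Put $q=\lceil\log_2T\rceil$ and use the scales $h=1,2,4,\dots,2^q$. Call a failure at episode $t\le T$ *key* if one of the following holds:

- $\pi_t\prec\pi^\circ_1$;
- $x_t\in F(\pi^\circ_h)$ and $\pi_t\prec\pi^\circ_{2h}$, for some $h<2^q$;
- $x_t\in F(\pi^\circ_{2^q})$.

By Lemma 7, the expected number of key failures is at most
$$4d+32d^2q+4d\le K:=40d^2q .$$

We claim that after any failure, every basis of the table contains a key failure. If $\pi_t\prec\pi^\circ_1$, this follows from Lemma 1(2). Otherwise let $h$ be the largest scale with $\pi^\circ_h\preceq\pi_t$. By Lemma 1, each new basis contains a scenario in $F(\pi^\circ_h)$. That scenario is not in $G_0$, so it failed at some episode $t'\le t$. Without eviction, $\pi_{t'}\preceq\pi_t$. Either $h=2^q$ or $\pi_{t'}\prec\pi^\circ_{2h}$, and in both cases that failure is key.

Let $n_k$ be the supremum, over $G_0$, of the expected number of failures in $T$ episodes after which some basis has at most $k$ entries outside $G_0$. Then $n_0=0$.

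A failure counted by $n_k$ is either key, or its basis contains an earlier key failure. In the second case, the basis has at most $k-1$ entries outside the table just after that key failure. Whether a failure is key is determined when it occurs. The Markov property therefore gives
$$n_k\le K(1+n_{k-1}).$$
Hence $\mathbb EN_T\le n_d\le2K^d$. ∎

**Proof of Theorem 3(b).** Use a tree learner with children $0,\dots,n$. For each node $u$ of depth $k-1$, create scenarios $(u,i)$ for $1\le i\le n$. Give $(u,i)$ score $i$ at $u$, and probability proportional to $2^{-i-2n(d-k)}$. There are fewer than $(n+1)^d$ scenarios, and each fails at most once.

Call a node on the current path *unfinished* if the path takes a child below $n$ there. The next failure belongs to the deepest unfinished node, except with probability at most $2^{1-n}$.

A failure at a node raises its child number by an amount stochastically dominated by a geometric variable of mean two. The probability that a given node finishes in at most $n/4$ failures is therefore $e^{-\Omega(n)}$.

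By a union bound, with probability $1-o(1)$ the process explores depth first and has more than $n/4$ failures at each visited internal node. Each such failure opens a new child. So there are at least $(n/4)^d$ failures.

The expected time until failures cease is at most $(n+1)^{2d}2^{2nd}=o(2^{3nd})$. Take $n=\lfloor\log_2T/(3d)\rfloor$ and apply Markov's inequality. ∎

**Proof of Theorem 3(c).** Put $q=\lfloor(\kappa/4)^{1/d}/(40d^2)\rfloor$. The claim is trivial if $q=0$. Otherwise, part (a) and Markov's inequality show that an empty table takes more than $2^q$ episodes to fill, with probability at least $1/2$. Successive fillings are independent and each contains $\kappa$ failures. Hence $\rho\le2\kappa/2^q$, which gives the stated bound. ∎

### A.4 Proof of Theorem 4

We use two standard consequences of a finite star number (Hanneke and Yang, 2015).

First, every finite set $R$ has a subset of size at most $s$ that is passed by exactly the same policies. To see this, take a minimal such subset. For each of its elements, some policy fails on that element and on no other, so Definition 2 bounds its size.

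Second, let $U(R)$ be the union of $F(\pi)$ over all policies passing $R$. Among $r+1$ sample points, at most $s$ lie in $U$ of the other $r$. By symmetry, $\mathbb E D(U(R))\le s/(r+1)$ for an i.i.d. sample of size $r$. In particular,
$$\mathbb E D(U(\mathcal P_h))\le s/h .$$

Start from any history and use Lemma 6 until the $\kappa$th new failure. No new failure is evicted before then. By the first fact, the deployed policy fails on $\mathcal P_h$ for at most $sh$ time in total.

A point that causes a failure at height above $sh$ was therefore exposed by some policy passing $\mathcal P_h$. Its scenario lies in $U(\mathcal P_h)$. The points with heights in $(sh,2sh]$ are independent of $\mathcal P_h$, so they cause at most $sh\cdot s/h=s^2$ failures in expectation.

Heights up to $s$ contribute at most $s$ in expectation, and no height above $2T$ is reached by time $2T$. Summing over $h=1,2,4,\dots$ bounds the expected number of these failures by time $2T$ by $s^2(\log_2T+3)$.

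Arrival times are independent of the scenarios, and at least $T$ episodes arrive by time $2T$ with probability at least $1/2$. Thus
$$\mathbb E\min(\kappa,N_T)\le2s^2(\log_2T+3).$$

Take $T=2^{\lfloor\kappa/(4s^2)\rfloor-3}$. If $T<1$, the claimed bound is trivial. Otherwise each generation lasts more than $T$ episodes with conditional probability at least $1/2$. By comparison with independent coin tosses,
$$\rho\le2\kappa/T\le32\kappa\,2^{-\kappa/(4s^2)} .$$

For the converse, take $\kappa+1$ scenarios and policies as in Definition 2, and let $D$ be uniform on these scenarios. Some $x_j$ is always missing from the table. Deploying the corresponding $\pi_j$ passes the table and fails with probability $1/(\kappa+1)$. ∎
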